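# A BERNSTEIN-VON MISES THEOREM FOR DOUBLY CENSORED DATA UNDER A SHARP TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Dirichlet process posterior when a survival time with distribution $F_0$ is observed exactly only inside a random window $(Z,Y]$. Put $K(x)=P(Z<x\le Y)$ and $w(x)=P(Z<x)P(Y\ge x)$. Suppose that $F_0$, $1-F_0$ and $K$ are locally bounded away from zero on $(0,\infty)$, and that $\int w^2K^{-1}dF_0<\infty$. We prove a Bernstein-von Mises theorem in the uniform norm on every interval, bounded or not, over which $\int K^{-1}dF_0$ is finite. No continuity is assumed. The weight $w^2$ cannot be replaced by a function of $w$ of smaller order: root-$n$ contraction can then fail at a fixed point, even for a prior centered at the truth. If $Z$ has an atom at zero and otherwise lies in a compact subset of $(0,\infty)$, the Gaussian approximation on bounded intervals has rate $\log n/\sqrt n$, and this rate is exact for continuous $F_0$.

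*Key words and phrases:* Bernstein-von Mises theorem, Dirichlet process, doubly censored data, nonparametric maximum likelihood, rate of convergence.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent positive survival times with distribution function $F_0$, and write $S_0=1-F_0$. Each $X_i$ comes with an independent window $(Z_i,Y_i]$, and the record is

$$
(W_i,\delta_i)=\begin{cases}(X_i,1)&\text{if } Z_i<X_i\le Y_i,\\ (Y_i,2)&\text{if } X_i>Y_i,\\ (Z_i,3)&\text{if } X_i\le Z_i.\end{cases}
$$

We denote the distribution functions of $Z$ and $Y$ by $G_Z$ and $G_Y$, and put

$$
K(x)=P(Z<x\le Y),\qquad w(x)=P(Z<x)P(Y\ge x),\qquad r(I)=\int_I\frac{dF_0}{K}.
$$

The nonparametric maximum likelihood estimator (NPMLE) $\hat F$ and the self-consistent estimators for this model were studied by Turnbull (1974), Chang and Yang (1987), Chang (1990), Gu and Zhang (1993), and Mykland and Ren (1996). Posterior computation under the Dirichlet process prior of Ferguson (1973) was treated by Doss (1994) and Zhou (2004). Kim, Lee and Kim (2005) considered the limit of vanishing prior mass.

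The closest earlier result is Theorem 3 of Kim (2009). It states that the posterior law of $\sqrt n(F-\hat F)$ and the sampling law of $\sqrt n(\hat F-F_0)$ have the same Gaussian limit on an interval $[0,T]$. Besides continuity and positivity of $K$, it uses Chang's condition

$$
P(Z=0)>0,\qquad P\big(Z\in\{0\}\cup[a_0,T]\big)=1\quad\text{for some }0<a_0<T<\infty. \tag{1.1}
$$

This condition keeps $K$ away from zero on $(0,T]$ and leaves only one kind of censoring near each end of the time axis. It excludes every left censoring time that has a density, including the one in Kim's simulation. Kim remarks that the milder conditions of Gu and Zhang (1993) could also be used, but gives no proof.

Our objective is to find out how far (1.1) can be relaxed. We keep local positivity of $F_0$, $S_0$ and $K$, drop continuity, and replace (1.1) by

$$
\int_0^\infty \frac{w^2}{K}\,dF_0<\infty. \tag{1.2}
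$$

Theorem 1 gives the Bernstein-von Mises property on every interval $I$ with $r(I)<\infty$. This covers all compact subintervals of $(0,\infty)$, and the whole half-line when $r(0,\infty)<\infty$. Theorem 3 shows that the weight $w^2$ is sharp. Theorem 2 returns to (1.1) and gives the rate $\log n/\sqrt n$, which is exact for continuous $F_0$.

For right censored data, Bernstein-von Mises theorems on bounded intervals are due to Kim and Lee (2004) and Castillo and van der Pas (2021), among others. In that model $r(0,\infty)<\infty$ is the classical condition for convergence of the Kaplan-Meier estimator on the whole line (Gill (1983), Ying (1989)) and of its bootstrap (Dobler (2019)). Without censoring, strong approximations of the Dirichlet posterior were given by Lo (1987) and Ray and van der Vaart (2021). The latter authors obtain the rate $\log n/\sqrt n$ for a Brownian bridge indexed by the empirical distribution, and $n^{-1/4}$ up to logarithms for one indexed by $F_0$.

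Under (1.2), both kinds of censoring may accumulate where exact observations are rare. We do not linearize in those regions. Instead we prove finite-sample inequalities that bound the slope of the log posterior density by super- and subsolutions of the likelihood equations. They show that the tails have a negligible influence on the center. The center is handled by exponential tilting of a gamma process, a standard device for which see Lo (1982).

Section 2 sets up the posterior and shows that the identity on which Kim's proof rests fails in general. Section 3 contains the comparison inequalities. Section 4 proves Theorems 1 and 2, and Section 5 proves sharpness.

## 2. The Direct and Indirect Posteriors

The prior is the Dirichlet process $\mathrm{DP}(\alpha)$, where $\alpha$ has support $[0,\infty)$ and finite total mass $|\alpha|$. We identify measures with their distribution functions. Let $N$ be the counting measure of the uncensored observations. Put $A_i=(W_i,\infty)$ if $\delta_i=2$, and $A_i=[0,W_i]$ if $\delta_i=3$. A primed sum or product runs over the censored observations. The posterior is

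$$
\Pi_n(dF)\propto{\prod}'F(A_i)\;\mathrm{DP}(\alpha+N)(dF). \tag{2.1}
$$

Let $\hat F$ be any measurable maximizer of $\prod_{\delta_i=1}F\{W_i\}\prod'F(A_i)$, and let $\hat S=1-\hat F$. Differentiation towards point masses gives the likelihood equations

$$
\hat k(x):=n-{\sum}'\frac{1_{A_i}(x)}{\hat F(A_i)}\ge0,\qquad \hat k\,d\hat F=dN. \tag{2.2}
$$

Kim (2009) calls (2.1) the direct posterior. His indirect posterior draws the law of $(W,\delta)$ from a Dirichlet process and solves the self-consistency equations for $F$. His Theorem 2 asserts that the two agree. The following example shows that they need not.

Take one right censored observation at $y$ and one left censored observation at $z>y$. Let $p_1,p_2,p_3$ and $\theta_1,\theta_2,\theta_3$ be the masses of $F$ and $\alpha+N$ on $[0,y]$, $(y,z]$, $(z,\infty)$. Let $b$ and $c$ be the masses of the censoring laws at $y$ and $z$. In the indirect approach,

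$$
\big((1-c)p_1,\ (1-b-c)p_2,\ (1-b)p_3,\ b(1-p_1),\ c(1-p_3)\big)
$$

is Dirichlet$(\theta_1,\theta_2,\theta_3,1,1)$. The Jacobian with respect to $(p_1,p_3,b,c)$ is

$$
(1-b)(1-c)(1-p_1)(1-p_3)-bc\,p_1p_3 .
$$

The second term is missing from Kim's Lemma 1. Integrating out $(b,c)$ gives the density $\prod p_j^{\theta_j-1}\{C_1(1-p_1)(1-p_3)-C_2p_1p_3\}$ with $C_1,C_2>0$, whereas (2.1) has $C_2=0$. We therefore work only with (2.1). Our results contain the conclusion of Kim's Theorem 3.

Throughout, $C$ is a constant that may change from line to line. For i.i.d. real pairs $(T_i,\xi_i)$ we use the maximal inequality

$$
E\sup_t\Big|\sum_{i=1}^n\{\xi_i1(T_i\le t)-E\xi_11(T_1\le t)\}\Big|\le C(nE\xi_1^2)^{1/2}; \tag{2.3}
$$

see van der Vaart and Wellner (1996, Theorem 2.14.1). We also use that, by integration by parts, $|\int f\,d\nu|$ is at most the supremum plus the variation of $f$, multiplied by the largest value of $|\nu(I)|$ over intervals $I$.

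## 3. Comparison Inequalities

The data are fixed in this section.

### 3.1. A recursion

Take a grid $0<t_1<\dots<t_m$ that contains all the $W_i$ and any other points of interest. Its cells are $[0,t_1],(t_1,t_2],\dots,(t_m,\infty)$. For each cell, from left to right, list the following steps in order:

- *prior steps*, with weights $\theta_j\in(0,1]$ that add up to the $\alpha$-mass of the cell;
- an *exact step*, with weight $\theta_j=1$, for each uncensored observation at the right end point;
- a *left step* or a *right step* for each left or right censored observation at that point.

Prior and exact steps are called *mass steps*. Split the Dirichlet vector of cell masses according to their weights, and let $U_j$ be the mass of the first $j$ steps. By (2.1), the posterior density is proportional to

$$
\prod_{\rm mass}(U_j-U_{j-1})^{\theta_j-1}\prod_{\rm left}U_j\prod_{\rm right}(1-U_j).
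$$

Put $z_1(u)=u^{\theta_1}$. At a left step put $z_j(u)=uz_{j-1}(u)$, at a right step put $z_j(u)=(1-u)z_{j-1}(u)$, and at a mass step put

$$
z_j(u)=u\int_0^u z_{j-1}(v)(u-v)^{\theta_j-1}\frac{dv}{v}. \tag{3.1}
$$

Each $z_j$ is a power of $u$ times a polynomial that is positive on $[0,1)$. Read backwards, $(U_j)$ is a Markov chain. At a mass step $j\ge2$, the density of $U_{j-1}$ given $U_j=u$ is proportional to the integrand in (3.1). Define

$$
D_j(u)=uz_j'(u)/z_j(u),\qquad \psi(u)=u/(1-u).
$$

The NPMLE has a parallel description. The function $\hat k$ is constant on cells. Give mass $1/\hat k$ to each exact step. Give any remaining mass of $\hat F$ in a cell to a prior step; by (2.2), such mass occurs only where $\hat k=0$. Let $\hat U_j$ be the cumulative mass. Let $\hat D_j$ be $\hat U_j$ times the current value of $\hat k$, updated for one censored observation at a time. Then $\hat D_j$ increases by one at exact and left steps, is unchanged at prior steps, and decreases by $\psi(\hat U_j)$ at right steps.

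A grid point $t$ used as a subscript denotes the last step of the cell that ends at $t$. The list can also be read backwards, with $1-U$ in place of $U$ and with left and right interchanged. We mark the resulting quantities by a star and call the resulting statements *mirror images*. Thus

$$
\hat D_t=\hat k(t+)\hat F(t),\qquad \hat D_t^*=\hat k(t+)\hat S(t), \tag{3.2}
$$

and $F(t)$ has posterior density proportional to $z_t(u)z_t^*(1-u)/\{u(1-u)\}$.

### 3.2. Upper and lower pairs

We call $(\ell,d)$, with $\ell\ge0$, an *upper pair* at step $j$ if

$$
D_j(u)\le d+\frac{u}{u-\ell}\ \text{ for }\ell<u<1,\qquad\text{and}\qquad \hat D_j\le d\ \text{ if }\hat U_j>\ell .
$$

We call $(\ell,d)$, with $\ell<1$, a *lower pair* if

$$
D_j(u)\ge d-\frac{u}{\ell-u}\ \text{ for }0<u<\ell,\qquad\text{and}\qquad \hat D_j\ge d\ \text{ if }\hat U_j<\ell .
$$

At step $0$, the upper pairs are by convention those with $d>0$, and the lower pairs those with $d\le0$. Increasing $\ell$ or $d$ preserves upper pairs. Decreasing them preserves lower pairs.

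**Lemma 1.** *(a) If $(\ell,d)$ is an upper pair at step $j-1$, the following is an upper pair at step $j$:*

- *$(\ell(1+\theta_j/d),\,d+\theta_j)$ at a mass step, provided $d>0$;*
- *$(\ell,d+1)$ at a left step;*
- *$(\ell,d-\psi(\ell))$ at a right step, provided $\ell<1$.*

*(b) If $(\ell,d)$ is a lower pair at step $j-1$, the following is a lower pair at step $j$:*

- *$(\ell,d)$ at a prior step;*
- *$(\ell',d+1)$ at an exact step, for any $\ell'<1$ such that $d\le0$ or $\ell'\le\ell(1+1/d)$;*
- *$(\ell,d+1)$ at a left step, and $(\ell,d-\psi(\ell^+))$ at a right step.*

**Proof.** For $j=1$ we have $D_1=\theta_1$ and $\hat D_1=0$. Left and right steps add $1$ and $-\psi(u)$ to $D(u)$, and $\psi$ is increasing. Only mass steps with $j\ge2$ remain. Write $z=z_{j-1}$ and $\theta=\theta_j$.

(a) We use a sign-change argument of the kind familiar from total positivity (Karlin (1968)). Put $\ell'=\ell(1+\theta/d)$, fix $u>\ell'$, and let

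$$
b(v)=v^d(v-\ell)^+,\qquad I_f(u)=\int_0^uf(v)(u-v)^{\theta-1}\frac{dv}v .
$$

By hypothesis, $z/b$ is nonincreasing on $(\ell,1)$. With $\kappa=z(u)/b(u)$, the function $f=z-\kappa b$ is therefore nonnegative below $u$ and nonpositive above $u$. Since $\theta\le1$, we have $I_f(u')\le I_f(u)$ for $u'>u$, and also $I_f(u)\ge0$. Hence $I_z'(u)\le\kappa I_b'(u)$ and $I_z(u)\ge\kappa I_b(u)$.

Now $I_b(u)$ is proportional to $u^{d+\theta-1}E(uV-\ell)^+$, where $V\sim\mathrm{Beta}(d,\theta)$. In particular $I_b'(u)>0$, and

$$
D_j(u)\le1+\frac{uI_b'(u)}{I_b(u)}=d+\theta+1+\frac{\ell P(uV>\ell)}{E(uV-\ell)^+}\le d+\theta+1+\frac{\ell}{uEV-\ell}=d+\theta+\frac u{u-\ell'} .
$$

For the NPMLE, suppose that $\hat U_j>\ell'$. If $\hat U_{j-1}>\ell$, then $\hat D_j\le\hat D_{j-1}+\theta\le d+\theta$. Otherwise $(\hat U_j-\hat U_{j-1})/\hat U_j\ge\theta/(d+\theta)$. Together with $\hat k(\hat U_j-\hat U_{j-1})\le\theta$, this gives the same bound.

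(b) Substituting $v=us$ in (3.1) shows that $D_j(u)-\theta$ is an average of $D_{j-1}$ over $(0,u)$. This settles prior steps. At an exact step,

$$
D_j(u)=1+z(u)\Big/\int_0^uz(v)\frac{dv}v\ge1,\qquad \hat D_j\ge1,
$$

which settles the case $d\le0$. Let $d>0$ and $\ell''=\ell(1+1/d)$. The ratio $z(v)/\{v^d(\ell-v)\}$ is nondecreasing on $(0,\ell)$. For $u<\ell$ it follows that

$$
D_j(u)-1\ge\frac{u^d(\ell-u)}{\int_0^uv^{d-1}(\ell-v)\,dv}=\frac{(d+1)(\ell-u)}{\ell''-u}=d-\frac u{\ell''-u}.
$$

For $\ell\le u<\ell''$ the last expression is nonpositive, so the bound still holds. Finally, suppose that $\hat U_j<\ell''$. Either $\hat U_{j-1}<\ell$, or $1/\hat k=\hat U_j-\hat U_{j-1}<\hat U_{j-1}/d$. In both cases $\hat D_{j-1}\ge d$. ∎

**Lemma 2.** *Let $0<\ell_{j_0}\le\dots\le\ell_{j_1}$. Suppose that for each mass step $j\in(j_0,j_1]$ there is $\lambda_j>0$ such that $(\ell_{j-1},\lambda_j\ell_{j-1})$ is an upper pair at step $j-1$ and $\ell_j-\ell_{j-1}\ge\theta_j/\lambda_j$. With sums over $(j_0,j_1]$, put*

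$$
s=\ell_{j_1}-\ell_{j_0}-\sum_{\rm exact}\lambda_j^{-1},\qquad v=\sum_{\rm mass}\theta_j\lambda_j^{-2}.
$$

*If $\hat U_{j_1}\le\ell_{j_1}$, then $\max_j(\hat U_j-\ell_j)\le s$. Moreover, for $\eta>0$,*

$$
\Pi_n\Big(U_{j_1}\le\ell_{j_1},\ \max_{j_0\le j\le j_1}(U_j-\ell_j)>s+\eta\Big)\le4v/\eta^2 .
$$

**Proof.** If $\hat U_{j-1}>\ell_{j-1}$ before an exact step, then $\hat k\le\lambda_j$, so $\hat U_j-\hat U_{j-1}\ge1/\lambda_j$. Backward induction gives the first assertion.

For the second, put $\tilde\ell_j=\ell_{j_1}-\sum_{j<i\le j_1,\ {\rm mass}}\theta_i/\lambda_i$ and $y_j=U_j-\tilde\ell_j$. Then $\ell_j\le\tilde\ell_j\le\ell_j+s$. Consider a mass step $j\ge2$, condition on $y_j=y$, and drop the index from $\theta$ and $\lambda$. If $y\le0$, then $(y_{j-1}^+)^2\le\theta^2/\lambda^2\le\theta/\lambda^2$.

Let $y>0$. For $u>\tilde\ell_{j-1}$, the logarithmic derivative of $z_{j-1}(u)/u$ is at most $\lambda+1/(u-\tilde\ell_{j-1})$. Let $\xi=(\theta-\Gamma)/\lambda$, where $\Gamma$ is standard gamma with shape $\theta$. On $(0,\infty)$, the density of $y_{j-1}$ is a nonincreasing multiple of the density of $y+\xi$ weighted by $(y+\xi)^+$. Therefore

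$$
E\{(y_{j-1}^+)^2\mid y_j=y\}\le\frac{E\{(y+\xi)^+\}^3}{E(y+\xi)^+}\le y^2+\frac{4\theta}{\lambda^2}.
$$

For the last inequality, expand $(y+\xi)^2$ and use, with $\sigma^2=\theta/\lambda^2$,

$$
E(y+\xi)^+\xi\le\sigma^2,\qquad E(y+\xi)^+\xi^2\le\sigma^2(y+E\xi^+),\qquad E(y+\xi)^+\ge\max(y,E\xi^+).
$$

Thus $(y_j^+)^2+4\sum_{j_0<i\le j,\ {\rm mass}}\theta_i/\lambda_i^2$ is a nonnegative supermartingale as $j$ decreases. Its maximal inequality completes the proof. ∎

## 4. The Main Theorem

We use the following conditions.

**B1.** The pairs $(Z_i,Y_i)$ are i.i.d. and independent of the $X_i$, with $0\le Z\le Y\le\infty$, $Z<\infty$ and $Y>0$.

**B2.** $0<F_0(t)<1$ for $0<t<\infty$, and $K$ is bounded away from zero on compact subsets of $(0,\infty)$.

**B3.** $\int w^2K^{-1}dF_0<\infty$.

Atoms and ties are allowed. Since $w(x)=K(x)+P(Y<x)P(Z\ge x)$, B3 holds if, near each end of $(0,\infty)$, either $r$ is finite or $w=O(K)$. It therefore holds under (1.1), and under pure right or pure left censoring. It holds in the simulation design of Kim (2009), where $w=O(K)$ at both ends. It also holds if $\int dG_Y/K$ converges at zero and $\int dG_Z/K$ converges at infinity, which are conditions of the type used by Gu and Zhang (1993). Indeed, $P(Y<x)/P(Z<x)\le\int_{(0,x)}dG_Y/K$, so $w\le2K$ near zero, and infinity is symmetric.

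For two laws of càdlàg processes on $I$, let $d_I$ be the infimum of those $\varepsilon$ for which there is a coupling with $P(\|U-V\|_I>\varepsilon)\le\varepsilon$, where $\|\cdot\|_I$ is the supremum norm. This is the coupling form of the Prokhorov distance. For a limit with separable support, convergence in $d_I$ is weak convergence in the uniform norm (Pollard (1984, Chapter IV)). Probabilities are outer probabilities where necessary.

**Theorem 1.** *Under B1-B3 there is a centered Gaussian process $\mathbb W$ such that, for every interval $I\subset[0,\infty)$ with $r(I)<\infty$,*

$$
d_I\big(\mathcal L(\sqrt n(\hat F-F_0)),\mathbb W\big)\to0,\qquad
d_I\big(\Pi_n(\sqrt n(F-\hat F)\in\cdot),\mathbb W\big)\to0\ \text{ in probability}.
$$

The covariance of $\mathbb W$ is the limit, as $a\downarrow0$ and $b\uparrow\infty$, of the reproducing kernel of the form (4.8) below.

**Theorem 2.** *Assume B1, B2 and (1.1), and fix $b\in[T,\infty)$. There is a constant $C$ such that, with probability tending to one,*

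$$
d_{[0,b]}\big(\Pi_n(\sqrt n(F-\hat F)\in\cdot),\mathbb W\big)\le C\log n/\sqrt n .
$$

*If $F_0$ is continuous, this distance is at least $\log n/(3\sqrt n)$ with probability tending to one.*

Conditions A1-A6 of Kim (2009) imply the hypotheses of both theorems, with $r[0,T]<\infty$.

### 4.1. Regular models

Call a model *regular* if, for some $c_0>0$:

- $F_0$ and $\alpha$ are carried by a compact interval $\mathcal X$, and $K\ge c_0$ on $\mathcal X$;
- each of $\mathcal X\cap(-\infty,Z]$ and $\mathcal X\cap(Y,\infty)$ is almost surely empty or of $F_0$-mass at least $c_0$.

Here $Z$ may be negative, $Y$ may be zero, and $\alpha$ need not have full support.

Let $\mathcal H$ be the space of signed measures $h$ with $\dot h=dh/dF_0\in L^2(F_0)$. Let $s_h$ equal $\dot h(X)$ for an uncensored observation, and $h(A)/F_0(A)$ for a censored one. Define

$$
q(h,h')=E\frac{1(\delta\ne1)h(A)h'(A)}{F_0(A)^2},\qquad J(h,h')=Es_hs_{h'}=\int K\dot h\dot h'\,dF_0+q(h,h').
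$$

The form $q$ is defined for all càdlàg functions. Let $\gamma(s,t)=\gamma_t(s)$ be the reproducing kernel of $(\mathcal H,J)$. Since $E\{1(\delta\neq1)1_A(x)/F_0(A)\}=1-K(x)$, we have $Es_h=J(F_0,h)=h(\mathcal X)$. Hence

$$
g(s,t)=g_t(s)=\gamma(s,t)-F_0(s)F_0(t)
$$

is the reproducing kernel of the subspace $\{h(\mathcal X)=0\}$. Let $\mathbb W^\circ$ be the centered Gaussian process with covariance $g$, and let $\mathbb G_n$ be the empirical process of the observations.

**Proposition 1.** *Consider a regular model.*

*(a) Let $e$ be a random signed measure on two fixed atoms of $F_0$, with masses $O_P(1)$. Let $\tilde F$ be a probability on $\mathcal X$ such that*

$$
\tilde k:=n+\sqrt n\,e(\mathcal X)-{\sum}'1_{A_i}/\tilde F(A_i)\ge0,\qquad \tilde k\,d\tilde F=dN+\sqrt n\,de .
$$

*Then $\|\tilde k-nK\|=O_P(\sqrt n)$ and, uniformly in $t$,*

$$
\sqrt n(\tilde F-F_0)(t)=\mathbb G_ns_{g_t}+\int\dot g_t\,de+o_P(1). \tag{4.1}
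$$

*The process $\mathbb G_ns_{g_t}$ converges weakly to $\mathbb W^\circ$. The case $e=0$ covers the NPMLE.*

*(b) With probability tending to one, $d_{\mathcal X}(\Pi_n(\sqrt n(F-\hat F)\in\cdot),\mathbb W^\circ)\le C\log n/\sqrt n$.*

**Proof.** (a) Put $\mu=\{1+e(\mathcal X)/\sqrt n\}\tilde F$, $k=n-\sum'1_{A_i}/\mu(A_i)$ and $N'=N+\sqrt n\,e$. Then $k\,d\mu=dN'$. Define also

$$
k_0=n-{\sum}'1_{A_i}/F_0(A_i),\qquad d\mu_0=dN'/k_0 .
$$

The process $\sqrt n(K-k_0/n)(x)=\mathbb G_n\{1(\delta\ne1)1_A(x)/F_0(A)\}$ converges weakly. Write $r_t$ for $r$ restricted to $(-\infty,t]$, and $L_n(h)=\mathbb G_ns_h+\int\dot h\,de$. Expanding $n/k_0$ about $1/K$ gives

$$
\zeta_n(t):=\sqrt n(\mu_0-F_0)(t)=L_n(r_t)+o_P(1)
$$

uniformly in $t$. In particular $\zeta_n$ is asymptotically tight.

Let $y_i=(\mu-F_0)(A_i)$, $\omega_i=1/\{\mu(A_i)F_0(A_i)\}$ and $\nu=2\|\zeta_n\|/\sqrt n$. We have

$$
k-k_0={\sum}'\omega_iy_i1_{A_i},\qquad d(\mu-\mu_0)=-(k-k_0)\,d\mu/k_0 .
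$$

Hence $\int(k-k_0)\,d(\mu-\mu_0)\le0$, and so $\sum'\omega_i|y_i|(|y_i|-\nu)\le0$. It follows that the terms with $|y_i|>2\nu$ contribute no more to $\sum'\omega_i|y_i|$ than the other terms do. The other terms contribute at most $Cn\nu$. The supremum and the variation of $k-k_0$ are therefore $O_P(\sqrt n)$.

Consequently $h_n=\sqrt n(\mu-F_0)$ differs from $\zeta_n$ by a function of variation $O_P(1)$. In the last display we may now replace empirical measures by their expectations, using the Glivenko-Cantelli theorem, tightness and integration by parts. This gives

$$
h_n+\mathcal Kh_n=\zeta_n+o_P(1),\qquad\text{where }\ \mathcal Kh(t)=q(h,r_t).
$$

If $h+\mathcal Kh=\zeta$, then $J(\mathcal Kh,h')=q(\zeta,h')$ for all $h'\in\mathcal H$. Thus $h(t)=\zeta(t)-q(\zeta,\gamma_t)$, which is a bounded map of $\zeta$ in the uniform norm. Since $r_t=\gamma_t+\mathcal K\gamma_t$, we obtain $h_n(t)=L_n(\gamma_t)+o_P(1)$. Normalizing $\mu$ gives (4.1). Weak convergence follows by continuous mapping, and the covariance is $J(g_s,g_t)=g(s,t)$.

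(b) Put $\epsilon_n=\log n/\sqrt n$. By (a), we may assume that $\|\hat k/n-K\|+\|\hat F-F_0\|\le(\log n/n)^{1/2}$. Let $\Gamma$ be a gamma process with shape $\alpha+N$ and unit rate. Define

$$
d\mu=d\Gamma/\hat k,\qquad \Phi_n={\sum}'R\big(\mu(A_i)/\hat F(A_i)\big),\qquad R(x)=x-1-\log x\ge0 .
$$

*Under the weight $e^{-\Phi_n}$, the normalized measure $\mu/\mu(\mathcal X)$ has law $\Pi_n$.* To see this, weight the law of $\mu'=\Gamma/n$ by $\prod'\mu'(A_i)$. The total mass is independent of the normalized measure, so the latter has law (2.1). This weight is proportional to $\exp\{\int(n-\hat k)\,d\mu'-\Phi_n(\mu')\}$. By Laplace functionals, its first factor changes the law of $\Gamma/n$ into that of $\Gamma/\hat k$.

Write $\Gamma$ as a gamma process $\Gamma_\alpha$ with shape $\alpha$, plus standard exponential masses $\xi_i$ at the uncensored observations. With $\Xi(t)=n^{-1/2}\sum_{\delta_i=1,W_i\le t}(\xi_i-1)$,

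$$
H_n(t):=\sqrt n(\mu-\hat F)(t)=\int_{x\le t}\frac n{\hat k}\,d\Xi+\sqrt n\int_{x\le t}\frac{d\Gamma_\alpha}{\hat k}.
$$

Let $Q(t)=\int_{x\le t}K\,dF_0$. After extra randomization there are i.i.d. uniform variables $T_i$ with $\{\delta_i=1,W_i\le t\}=\{T_i\le Q(t)\}$. Lemma 5 in the Appendix gives a Brownian motion $\mathbb B$, independent of the data, such that $\|\Xi-\mathbb B\circ Q\|\le C\epsilon_n$ except with probability $C/n$. Put $B(t)=\int_{x\le t}K^{-1}d(\mathbb B\circ Q)$. This process has covariance $r_t(s)$.

The function $n/\hat k$ has bounded variation. Given the data, $\int(n/\hat k-1/K)\,d(\mathbb B\circ Q)$ is a Gaussian martingale with variance at most $C\log n/n$. Also $P(\Gamma_\alpha(\mathcal X)>\log n)\le C/\sqrt n$. Hence, for a set of samples of probability tending to one,

$$
P(\|H_n-B\|>C\epsilon_n\mid\text{data})\le C/\sqrt n . \tag{4.2}
$$

Let $q_n$ be the empirical version of $q$, and $\Phi=q(B,B)/2$. When $\|H_n-B\|\le C\epsilon_n$ and $\|B\|\le\log n$, Taylor's formula gives

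$$
|\Phi_n-q_n(B,B)/2|\le C\epsilon_n(1+\|B\|)^3 .
$$

Since $B$ is independent of the data, $E|q_n(B,B)-q(B,B)|\le C/\sqrt n$. So $E(|e^{-\Phi_n}-e^{-\Phi}|\mid\text{data})\le C\epsilon_n$ with probability tending to one. Both weights are at most one, and $Ee^{-\Phi}$ is a positive constant. The two weighted laws of $(H_n,B)$ are thus within $C\epsilon_n$ in total variation, and (4.2) persists under the weight $e^{-\Phi}$.

Under that weight, $B$ is a centered Gaussian process $V$ with covariance $\gamma$, as one sees by diagonalizing $q$ in the reproducing kernel space of $B$. The process $V-V(\mathcal X)F_0$ has the law of $\mathbb W^\circ$. Finally,

$$
\sqrt n(F-\hat F)=\frac{H_n-H_n(\mathcal X)\hat F}{1+H_n(\mathcal X)/\sqrt n}, \tag{4.3}
$$

and $\|V\|\le C\sqrt{\log n}$ except with probability $1/n$. This proves (b). ∎

**Proof of Theorem 2.** Replace $X$ by $b+1$ when $X>b$, replace $Y$ by $\infty$ when $Y>b$, and replace $Z=0$ by $-1$. Transform $\alpha$ in the same way as $X$. The new model is regular on $[0,b+1]$.

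There is no left censoring beyond $b$. Every observation beyond $b$ therefore contributes a factor $1-F(b)$ to the marginal posterior on $[0,b]$, and contributes one to $\hat D_b^*$. Hence the posterior and the likelihood equations on $[0,b]$ are unchanged. Proposition 1 gives the upper bound, and identifies $\mathbb W^\circ$ on $[0,b]$ with the limit $\mathbb W$ of the NPMLE.

If $F_0$ is continuous, $\mathbb W$ is continuous on $[0,b]$. The number of uncensored observations in $[0,b]$ is of order $n$, so the largest of their $\xi_i$ exceeds $0.9\log n$ with probability tending to one. This remains true under the bounded weight $e^{-\Phi_n}$. Since $\hat k\le n$, the process (4.3) then has a jump of size at least $0.8\,\epsilon_n$. Its distance from every continuous function is at least $0.4\,\epsilon_n$. ∎

### 4.2. The influence of the tails

From now until the end of Section 4 we assume B1-B3.

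**Lemma 3.** *Fix $a\in(0,\infty)$ and write $x=\sqrt n(u-F_0(a))$. There are a constant $C_a$ and nonnegative variables $\varepsilon_n(a)=O_P(1)$ such that, for large $n$,*

$$
-\varepsilon_n(a)-C_ax^+\le\frac{D_a(u)-nK(a+)F_0(a)}{\sqrt n}\le\varepsilon_n(a)+C_ax^- . \tag{4.4}
$$

*The upper bound holds for all $u$, and the lower bound for $u\le F_0(a)+S_0(a)/4$. The same bounds hold with $(\hat F(a),\hat D_a)$ in place of $(u,D_a(u))$. Moreover, $\lim_{a\downarrow0}\limsup_nE\varepsilon_n(a)=0$. The mirror image holds for $D_b^*$, with the limit taken as $b\uparrow\infty$.*

**Proof.** Below, $C_a$ stays bounded as $a\downarrow0$. Put

$$
\tau=F_0(a)^{1/2},\qquad \omega^2=\tau^2+\int_{(0,a]}G_Z(s-)^2K(s)^{-1}dF_0(s).
$$

By B3, $\omega$ is finite and tends to zero with $a$. On $(0,a]$ define $dm=dF_0-dN/(nK)$, $M(t)=m(t,a]$ and $\bar F=F_0+M$. Then $\bar F$ is a step function that rises by $1/(nK)$ at each uncensored observation, and $\bar F(a)=F_0(a)$. Let

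$$
\nu(t)=\#\{i:\delta_i\ne2,\ W_i\le t\}-\sum_{\delta_i=2,\,W_i\le t}\psi(\bar F(W_i)^+).
$$

We first find a variable $\Theta$ with $E\Theta\le C_a\omega$ such that, for all $t\le a$,

$$
G_Z(t)|M(t)|\le\Theta/\sqrt n,\qquad|\nu(t)-nK(t+)F_0(t)|\le\Theta\sqrt n . \tag{4.5}
$$

By (2.3), the suprema over $t$ of $|\int_{(t,a]}G_Z(s-)\,dm|$ and $|\int_{(t,a]}G_Y(s-)\,dm|$ have means at most $C\omega/\sqrt n$. The factor $G_Z(t)/G_Z(s-)$ is monotone in $s>t$ and lies in $[0,1]$. Integration by parts gives the first bound in (4.5).

If $\bar F$ is replaced by $F_0$ in $\nu(t)$, the mean is

$$
n\int_{(0,t]}\{K\,dF_0+F_0\,d(G_Z-G_Y)\}=nK(t+)F_0(t).
$$

By (2.3), the uniform deviation from this mean has expectation at most $C_a\tau\sqrt n$.

It remains to sum $\psi(\bar F^+)-\psi(F_0)$ over the right censored observations in $(0,t]$. This function has supremum and variation at most $C_a\tau^2$. We may thus replace their counting measure by its mean $nS_0\,dG_Y$, at an expected cost of $C_a\tau^2\sqrt n$. The result is

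$$
n\int_{(0,t]}\frac{\bar F^+-F_0}{1-\bar F^+}\,dG_Y .
$$

The denominator is monotone and at least $S_0(a)$, so it suffices to bound integrals of $\bar F^+-F_0$ over intervals. If $\bar F(t)\le0$, then $\int_{(0,t]}F_0\,dG_Y\le G_Z(t)|M(t)|$. On the interval where $\bar F>0$, the integrand is $M$, and

$$
\int_{(t,a]}M\,dG_Y=\int_{(t,a]}G_Y(s-)\,dm(s)-G_Y(t)M(t).
$$

Both terms have been bounded. This proves (4.5).

Let $\bar F_j$ and $\nu_j$ be the values after step $j$. Take left limits in (4.5), and note that tied exact steps leave $\nu-nK\bar F$ unchanged. We obtain $\nu_{j-1}\ge-\Theta\sqrt n$ before every mass step. Before an exact step at $t$, we obtain

$$
|\nu_{j-1}-nK(t)\bar F_{j-1}|\le2\Theta\sqrt n . \tag{4.6}
$$

*Upper bound.* Let $\alpha_j$ be the prior weight of the first $j$ steps, and put

$$
\ell_j=\Big(\bar F_j-\frac{x^-+\tau+\tau(\alpha[0,a]-\alpha_j)/|\alpha|}{\sqrt n}\Big)^+ .
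$$

Start from $d_0=(2\Theta+|\alpha|\tau)\sqrt n$ and update $d_j$ as in Lemma 1(a). Since $\ell_j\le\bar F_j^+$, we have $d_j\ge d_0+\nu_j$. Thus $d_{j-1}\ge|\alpha|\tau\sqrt n$ before every mass step.

We check that $\ell_j-\ell_{j-1}\ge\theta_j\ell_{j-1}/d_{j-1}$; this is trivial if $\ell_{j-1}=0$. At a prior step it follows from $\ell_{j-1}\le\tau^2$. At an exact step it follows from $d_{j-1}\ge nK(t)\ell_{j-1}$, a consequence of (4.6). So $(\ell_a,d_a)$ is an upper pair.

There are at most $n$ right steps, and $\psi$ is Lipschitz on the relevant range. Hence

$$
d_a\le d_0+|\alpha|+\nu(a)+C_a\sqrt n(x^-+\tau).
$$

Also $\ell_a=(u\wedge F_0(a)-\tau/\sqrt n)^+$, so $u/(u-\ell_a)\le1+\tau\sqrt n$. The upper bound follows. For the NPMLE it is trivial if $\hat F(a)=0$.

*Lower bound.* Put $\ell_j=\bar F_j+(x^++\tau)/\sqrt n$, which is at most $1-S_0(a)/2$ for large $n$. Start from $d_0=-2\Theta\sqrt n$ and update $d_j$ as in Lemma 1(b). Then $d_j\le d_0+\nu_j$. By (4.6), $d_{j-1}\le nK(t)\ell_{j-1}$ before an exact step at $t$, which is the condition that Lemma 1(b) requires. So $(\ell_a,d_a)$ is a lower pair. Moreover,

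$$
d_a\ge d_0+\nu(a)-C_a\sqrt n(x^++\tau),\qquad \frac u{\ell_a-u}\le\tau\sqrt n+\frac{x^+}\tau .
$$

For $n\ge\tau^{-2}$ the lower bound follows. We may take $\varepsilon_n(a)=3\Theta+C_a\tau+(1+|\alpha|)/\sqrt n$. ∎

**Lemma 4.** *For fixed $t\in(0,\infty)$, we have $\hat F(t)-F_0(t)=O_P(n^{-1/2})$ and $\hat k(t+)=nK(t+)+O_P(\sqrt n)$. The posterior law of $\sqrt n(F(t)-F_0(t))$ is tight in probability.*

**Proof.** Suppose that $\hat F(t)\ge F_0(t)$. By (3.2), Lemma 3 and its mirror image,

$$
\hat k(t+)\hat F(t)\le nK(t+)F_0(t)+O_P(\sqrt n),\qquad \hat k(t+)\hat S(t)\ge nK(t+)S_0(t)-O_P(\sqrt n).
$$

These inequalities imply the first two assertions. Similarly, for $u\ge F_0(t)$, the logarithmic derivative of the posterior density of $F(t)$ is

$$
\frac{D_t(u)-1}u-\frac{D_t^*(1-u)-1}{1-u}\le\frac{-nK(t+)(u-F_0(t))+O_P(\sqrt n)}{u(1-u)},
$$

with a remainder that does not depend on $u$. The opposite side is symmetric. ∎

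### 4.3. Proof of Theorem 1 on compact intervals

Let $I\subset(a,b)$ be compact, with $a>0$. In this subsection $C$ depends on $I$ but not on $a$ or $b$.

*Step 1: a truncated model.* Move all survival times in $[0,a]$ to $a$, and all those beyond $b$ to $b+1$. Transform $\alpha$ in the same way. Subjects with $Y\le a$ or $Z>b$ are made uninformative by setting $Z=Y=0$. For the others, replace $Z\le a$ by $0$ and $Y>b$ by $\infty$. The resulting model is regular on $[a,b+1]$; it is used only in the proof.

Its observations in $(a,b]$ are the original ones. At its end points it has

$$
n_a=\#\{i:Z_i\le a<Y_i,\ X_i\le a\},\qquad n_b=\#\{i:Z_i\le b<Y_i,\ X_i>b\}
$$

uncensored observations. Denote its NPMLE by $\hat F^\circ$ and its posterior by $\Pi_n^\circ$. The count $n_a$ has mean $nK(a+)F_0(a)$ and variance at most $nF_0(a)$. After enlarging $\varepsilon_n(a)$, we may therefore center (4.4) at $n_a$ or at $n_a+\alpha[0,a]$. The same applies at $b$.

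On $[a,b]$, the posterior $\Pi_n$ is $\Pi_n^\circ$ weighted by

$$
\frac{z_a(F(a))}{F(a)^{n_a+\alpha[0,a]}}\cdot\frac{z_b^*(1-F(b))}{(1-F(b))^{n_b+\alpha(b,\infty)}} . \tag{4.7}
$$

Likewise, the image of $\hat F$ satisfies the equations of Proposition 1(a), where $e$ has masses

$$
e_1=(\hat D_a-n_a)/\sqrt n,\qquad e_2=(\hat D_b^*-n_b)/\sqrt n
$$

at $a$ and $b+1$. Indeed, the censored observations outside $(a,b]$ change $\hat k$ only by a constant on $(a,b]$, and that constant is fixed by the total mass. By Lemma 4, $e_1$ and $e_2$ are $O_P(1)$.

*Step 2: bounds on the covariance.* For $h$ of total mass zero in the truncated model,

$$
J(h,h)=\int_{(a,b]}K\dot h^2dF_0+\int_{(a,b]}h^2\Big(\frac{dG_Y}{S_0}+\frac{dG_Z}{F_0}\Big)+\frac{K(a+)h(a)^2}{F_0(a)}+\frac{K(b+)h(b)^2}{S_0(b)} . \tag{4.8}
$$

The function $g_s$ minimizes $J(h,h)-2h(s)$, and $J(|h|,|h|)\le J(h,h)$. Hence $g\ge0$. For $c_t(s)=F_0(s\wedge t)-F_0(s)F_0(t)$ and $t\in[a,b]$, integration by parts gives

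$$
J(c_t,h)=K(t+)h(t)+S_0(t)\int_{(a,t]}\frac h{S_0}\,dG_Y+F_0(t)\int_{(t,b]}\frac h{F_0}\,dG_Z .
$$

Taking $h=g_s$ bounds $g(s,t)$ from above. Taking $h=c_t$ gives $J(c_t,c_t)\le c_t(t)$, and the Cauchy-Schwarz inequality then bounds $g(t,t)$ from below. The results are

$$
0\le g(s,t)\le c_t(s)/K(t+),\qquad g(t,t)\ge F_0(t)S_0(t). \tag{4.9}
$$

On $[t,b]$, both $g_a$ and $g_t$ minimize the part of (4.8) to the right of $t$, given their value at $t$. They are therefore proportional there, and $g(a,b)=g(a,t)g(t,b)/g(t,t)$. Put

$$
\sigma_1^2=g(a,a),\quad\sigma_2^2=g(b,b),\quad\rho=\frac{g(a,b)}{\sigma_1\sigma_2},\quad\tau_1=\frac{F_0(a)}{\sigma_1},\quad\tau_2=\frac{S_0(b)}{\sigma_2}.
$$

By (4.9), $\tau_1,\tau_2\to0$ as $a\downarrow0$ and $b\uparrow\infty$, and

$$
\|g_a\|_I\le CF_0(a),\qquad\|g_b\|_I\le CS_0(b),\qquad0\le\rho\le C\tau_1\tau_2 . \tag{4.10}
$$

Let $m_1=\sqrt n(\hat F^\circ-F_0)(a)$, $m_2=-\sqrt n(\hat F^\circ-F_0)(b)$ and $\bar m=|m_1|/\sigma_1+|m_2|/\sigma_2$. Each $m_j/\sigma_j$ is asymptotically standard normal. Fix a small $\varepsilon>0$. For $a$ small and $b$ large, we have $C\tau_j^2\le1/4$, and the event

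$$
\varepsilon_n(a)\le\varepsilon,\qquad\varepsilon_n^*(b)\le\varepsilon,\qquad(\tau_1+\tau_2)(1+\bar m)\le\varepsilon \tag{4.11}
$$

has asymptotic probability at least $1-\varepsilon$. We work on this event.

*Step 3: the NPMLE.* By (4.1), uniformly on $[a,b]$,

$$
\sqrt n(\hat F-\hat F^\circ)=e_1g_a/F_0(a)-e_2g_b/S_0(b)+o_P(1).
$$

In particular, $x_1=\sqrt n(\hat F-F_0)(a)$ satisfies

$$
x_1/\sigma_1=m_1/\sigma_1+e_1/\tau_1-\rho e_2/\tau_2+o_P(1).
$$

If $|e_1|>\varepsilon$, then (4.4) forces $e_1x_1\le0$. In every case, therefore,

$$
|e_1|\le\varepsilon+\tau_1\bar m+C\tau_1^2|e_2|+o_P(1).
$$

Add the mirror inequality and use (4.10) and (4.11). This gives

$$
\sqrt n\|\hat F-\hat F^\circ\|_I\le C\varepsilon+o_P(1). \tag{4.12}
$$

*Step 4: the posterior.* Up to a constant, write (4.7) as $\exp\{\varphi_{1n}(x_1)+\varphi_{2n}(x_2)\}$. Here $x_1=\sqrt n(F-F_0)(a)$, $x_2=-\sqrt n(F-F_0)(b)$ and $\varphi_{jn}(0)=0$. We have

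$$
\varphi_{1n}'(x)=\frac{D_a(u)-n_a-\alpha[0,a]}{u\sqrt n},\qquad u=F_0(a)+x/\sqrt n .
$$

By Lemma 3, the functions $\varphi_{jn}$ are uniformly Lipschitz on compact sets.

Consider any sequence of samples that satisfies (4.11), along which the bound of Proposition 1(b) holds and the posterior of $(x_1,x_2)$ is tight. By Lemma 4, these last two requirements cost arbitrarily little probability. Along a subsequence, $m_j$ converges and $\varphi_{jn}\to\varphi_j$ locally uniformly. The derivatives $\varphi_j'$ grow at most linearly, and

$$
x\varphi_1'(x)\le\varepsilon|x|/F_0(a),\qquad x\varphi_2'(x)\le\varepsilon|x|/S_0(b).
$$

Condition first on $|x_1|,|x_2|\le L$ and then let $L\to\infty$. By (4.7) and tightness, the posterior law of $\sqrt n(F-\hat F^\circ)$ converges to the law of $\mathbb W^\circ$ weighted by $\exp\{\varphi_1(\sigma_1y_1)+\varphi_2(\sigma_2y_2)\}$, where

$$
y_1=(\mathbb W^\circ(a)+m_1)/\sigma_1,\qquad y_2=(-\mathbb W^\circ(b)+m_2)/\sigma_2 .
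$$

Let $\|\cdot\|_2$ be the $L^2$ norm under this weighted law. Gaussian integration by parts gives

$$
\frac{E\,y_1\{y_1-m_1/\sigma_1+\rho(y_2-m_2/\sigma_2)\}}{1-\rho^2}=1+E\,\sigma_1y_1\varphi_1'(\sigma_1y_1)\le1+\frac{\varepsilon}{\tau_1}\|y_1\|_2 .
$$

Hence $\|y_1\|_2\le1+\bar m+\varepsilon/\tau_1+\rho\|y_2\|_2$, and the symmetric inequality holds for $y_2$. With (4.10) and (4.11), we obtain $\tau_1\|y_1\|_2+\tau_2\|y_2\|_2\le C\varepsilon$.

Now regress $\mathbb W^\circ$ on $(y_1,y_2)$. By (4.10), the coefficient of $y_j$ is at most $C\tau_j$ on $I$. The residual process is independent of $(y_1,y_2)$, so its law is unaffected by the weight. Using the same residual, we can couple the weighted and unweighted processes with $E\|\text{difference}\|_I\le C\varepsilon$. Together with (4.12), this shows that

$$
d_I\big(\Pi_n(\sqrt n(F-\hat F)\in\cdot),\mathbb W^\circ\big)\le C\sqrt\varepsilon \tag{4.13}
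$$

with asymptotic probability at least $1-2\varepsilon$.

*Step 5: removing the truncation.* By (4.12) and Proposition 1(a),

$$
\limsup_nd_I\big(\mathcal L(\sqrt n(\hat F-F_0)),\mathbb W^\circ\big)\le C\varepsilon
$$

for all small $a$ and large $b$. The laws of $\mathbb W^\circ$ are therefore Cauchy as $a\downarrow0$ and $b\uparrow\infty$. They are carried by the separable Banach space of càdlàg functions on $I$ that jump only at atoms of $F_0$. Hence they converge to a centered Gaussian law, consistently in $I$. This defines $\mathbb W$. The last display and (4.13) prove the theorem for compact $I\subset(0,\infty)$.

### 4.4. Proof of Theorem 1 at the end points

Suppose that $r$ is finite near $0$ or near $\infty$. We show that, for every small $\varepsilon>0$, that end has a neighborhood $I'$ with

$$
\limsup_nP\Big(\sqrt n\sup_{I'}(F-F_0)>7\varepsilon\Big)\le C\sqrt\varepsilon . \tag{4.14}
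$$

Here $F$ is either $\hat F$ or a posterior draw, and $P$ is the joint law. We treat both ends, so the mirror image gives the same bound for $F_0-F$. It then follows from Section 4.3 that $\mathbb W$ tends to zero at that end, and that both convergences extend up to it.

*Step 1: the variance near zero.* If $r$ is finite near zero, then $\liminf_{a'\downarrow0}F_0(a')/K(a'+)=0$. Otherwise $K\le CF_0(a)$ on $(0,a]$, and $r(0,a]\ge1/C$ for all small $a$, which is impossible. In the model truncated at $a'$, (4.8) gives $g(a,a)\le F_0(a')/K(a'+)+r(a',a]$. Therefore

$$
\operatorname{Var}\mathbb W(a)\le r(0,a]. \tag{4.15}
$$

*Step 2: upper pairs.* Choose a tail $I_0=[0,t_*]$ or $I_0=(t_*,\infty)$ with $r(I_0)\le\varepsilon^3$. Let $t_0$ be its left end point, and put $\eta=\varepsilon/\sqrt n$. Let $\ell$ start at $F_0(t_0)+2\eta$. Let it rise by $1/(nK(x))$ at an exact step at $x$, and by $\eta\theta_j/|\alpha|$ at a prior step. By (2.3), except with probability $C\sqrt\varepsilon$,

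$$
F_0+\eta\le\ell\le F_0+4\eta
$$

at all grid points of $I_0$, and likewise for left limits. We stop at the first step, if any, at which $\ell\ge1$. From then on $F\le\ell$ trivially.

Put $f_i=1/(F_0(W_i)+\eta)$ for a left censored observation, and $f_i=-1/(S_0(W_i)-\eta)$ for a right censored one. Before the stop, the latter denominator is positive. For a constant $L\ge|\alpha|/\varepsilon$, define

$$
\lambda(x)=L\sqrt n+\sup_{t_0<y\le x}\Big\{nK(y)+{\sum_{y\le W_i<x}}'f_i\Big\}.
$$

At a mass step, let $\lambda_j$ be the value of $\lambda$ at the right end point of the cell, or at any point of the cell if it is unbounded. Then $\ell_j-\ell_{j-1}\ge\theta_j/\lambda_j$.

By Lemma 1(a), the property that $(\ell,\lambda\ell)$ is an upper pair propagates along the list. Indeed, a left step requires $\lambda$ to change by at least $1/\ell$, and a right step by at least $-1/(1-\ell)$; both quantities are at most $f_i$. The property holds at the start if $t_0=0$. If $t_0=t_*$, Lemma 3 shows that it holds there with probability at least $1-\varepsilon$ when $L$ is large. We also require $|\alpha|/L^2\le\varepsilon^3$.

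*Step 3: the size of $\lambda$.* Let $S_0(x-)>\eta$, and let $K_n$ be the empirical version of $K$ based on all $n$ windows. Then $\lambda(x)-L\sqrt n-nK(x)$ is at most

$$
2n\|K_n-K\|+\sup_y\sum_{y\le Z_i<x}\Big\{\frac{1(X_i\le Z_i)}{F_0(Z_i)+\eta}-1\Big\}+\sup_y\sum_{y\le Y_i<x}\Big\{1-\frac{1(X_i>Y_i)}{S_0(Y_i)-\eta}\Big\}.
$$

Given the windows, the summands $\zeta_i$ in either sum are independent and satisfy $Ee^{\eta\zeta_i}\le1$. This follows from $e^{\eta/(p+\eta)}\le(p+\eta)/p$ and $e^{-\eta/(p-\eta)}\le(p-\eta)/p$, which bound the two expectations by $e^{-\eta}(1+\eta)$ and $e^{\eta}(1-\eta)$. By the supermartingale inequality, each supremum exceeds $t$ with probability at most $e^{-\eta t}$. Thus

$$
E\{\lambda(x)-nK(x)\}\le L'\sqrt n,\qquad L'=L+C+2/\varepsilon .
$$

The same holds conditionally on a given subject being uncensored at $x$, by applying the bound to the other subjects.

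*Step 4: conclusion.* Choose $I'=[0,a]$ or $I'=(b,\infty)$ inside $I_0$ with $L'r(I')\le\varepsilon^2$. Apply Lemma 2 to the steps in $I'$, up to the stop. With sums over the uncensored observations met there,

$$
s\le\eta+\sum\frac{\lambda(W_i)-nK(W_i)}{(nK(W_i))^2},\qquad v\le\frac{|\alpha|}{L^2n}+\sum\frac1{(nK(W_i))^2}.
$$

These observations satisfy $S_0(W_i-)>\eta$. The expectations of the two sums are therefore at most $L'r(I')/\sqrt n\le\varepsilon\eta$ and $r(I')/n\le\varepsilon\eta^2$.

It remains to check that $F\le\ell$ at the last step. At the right end this is automatic, because $\ell$ reaches one. At the left end it holds if $F(a)-F_0(a)\le\eta$. By Section 4.3 and (4.15), this fails with asymptotic probability at most $2r(I')/\varepsilon^2\le2\varepsilon$.

Lemma 2 now gives $F\le\ell+3\eta\le F_0+7\eta$ at all grid points of $I'$, except with probability $C\sqrt\varepsilon$. The bound does not depend on the grid. Refining the grid and using right continuity proves (4.14), and with it Theorem 1. ∎

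## 5. Sharpness of the Tail Condition

Under B1-B3, $\sqrt n(F(t)-F_0(t))$ is tight under the joint law of the data and a posterior draw. We show that this can fail once the weight in B3 is reduced. The example has short gaps that contain no uncensored observation. The posterior puts too little mass in them, and the error is passed on to the center.

**Theorem 3.** *Let $\chi:(0,1]\to(0,1]$ be nondecreasing with $\chi(0+)=0$. Let $F_0$ be continuous and strictly increasing on $[0,\infty)$, with median $t_0$, and take $\alpha=F_0$. There is a discrete censoring law that satisfies B1, B2 and*

$$
\int\frac{w^2\chi(w)}K\,dF_0<\infty,
$$

*and there is a sequence $n_k\to\infty$, such that $\sqrt{n_k}\,(F(t_0)-F_0(t_0))\to-\infty$ in probability under the joint law of the data and a posterior draw $F$.*

**Proof.** Change the time scale so that $F_0$ is uniform on $(0,1)$ and $t_0=1/2$. Put $s_k=2^{-k-1}$. The possible windows are

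$$
I_0=(1/2,1),\qquad V_k=(y_k,s_{k-1}],\qquad I_k=(s_k,y_k],\qquad k\ge1,
$$

where $s_k<y_k<s_{k-1}$. The gap $V_k$ has probability $p_k'\le p_k/2$, the window $I_k$ has probability $p_k-p_k'$, and $I_0$ has the rest. We choose these quantities inductively, subject to

$$
p_1\le1/4,\qquad p_{k+1}\le\min\{p_k/2,\ 1/(2kn_k)\}.
$$

Conditions B1 and B2 then hold. At stage $k$ we provisionally give the probability of all later windows to $I_0$. This changes the law of a sample of size $n_k$ by at most $1/k$ in total variation.

Fix $k$, and write $s=s_{k-1}$ and $p=p_k$. Consider the truncated model of Section 4.3 with $a=s$ and $b=3/4$, and let $g$ be its covariance. It depends on stage $k$ only through the probability of $I_0$. By (4.8), the values of $g$ at the end points of the windows form the inverse of a positive definite tridiagonal matrix with negative off-diagonal entries. They are therefore positive, and they depend continuously on $p$ up to $p=0$. Hence there is $c_k>0$, independent of $p$, such that

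$$
\beta:=\frac{\kappa g(s,t_0)}{1+\kappa g(s,s)}\ge c_kp,\qquad\text{where }\ \kappa=\frac p{s(1-s)} .
$$

Choose $p$ so small that $4k^3\chi(2p)/c_k^2\le2^{-k}$. For a sample size $n$ still to be chosen, put

$$
M=k/\beta,\qquad \theta=M/\sqrt n,\qquad y_k=s-\theta,\qquad p_k'=1/(kM\sqrt n).
$$

The expected number of uncensored observations in $V_k$ is $1/k$. We work on the event that there are none.

Let $m_1$ count the subjects with window $I_k$ or $V_k$ and $X\le y_k$. Let $m_2$ and $m_3$ count the remaining subjects with window $I_k$ and $V_k$, respectively. Put $v=F(s)$ and $x=F(V_k)$. Integrating out the shape of $F$ on $(0,y_k]$ shows that the posterior is proportional to

$$
\Pi_n^\circ(dF)\;\theta x^{\theta-1}dx\;\Lambda(v,x),\qquad0<x<v,
$$

where

$$
\Lambda(v,x)=v^{1-s}(v-x)^{m_1+y_k-1}(1-v+x)^{m_2}(1-v)^{m_3}.
$$

We have $\Lambda\le\Lambda^*:=\max_uu^{m_1+y_k-1}(1-u)^{m_2+m_3}$. Write the maximizer as $s+\hat h/\sqrt n$. Then $\hat h+M$ agrees, up to $o_P(1)$, with a standardized binomial proportion whose limit is $N(0,1/\kappa)$. For $x\le n^{-2}$ and $v=s+h/\sqrt n$, locally uniformly in $h$,

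$$
\Lambda/\Lambda^*=s^{1-s}\exp\{-\kappa(h-\hat h)^2/2\}+o_P(1).
$$

The probability measure $\theta x^{\theta-1}dx$ on $(0,1)$ gives mass $n^{-2\theta}\to1$ to $(0,n^{-2}]$. So the posterior is asymptotically $\Pi_n^\circ$ weighted by this Gaussian factor.

Put $m=\sqrt n(\hat F^\circ-F_0)$. By Proposition 1, the posterior of $\sqrt n(F-F_0)(t_0)$ is asymptotically normal, with variance at most $g(t_0,t_0)$ and mean

$$
m(t_0)+\beta(\hat h-m(s))=-k+m(t_0)-\beta m(s)+\beta(\hat h+M).
$$

Each of the last three terms is asymptotically centered normal with variance at most $g(t_0,t_0)$. By (4.9), $g(t_0,t_0)\le1/2$. We can therefore choose $n_k>n_{k-1}$ so large that $y_k>s_k$, $p_k'\le p/2$, and

$$
P\big(\sqrt{n_k}(F(t_0)-F_0(t_0))>-k/2\big)\le C/k,
$$

with an absolute constant $C$. This bound includes the exceptional event and the effect of the later stages.

Finally, $w\le2p_k$ on $I_k\cup V_k$. The contribution of $I_k$ to $\int w^2\chi(w)K^{-1}dF_0$ is at most $8p_k$. The contribution of $V_k$ is at most

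$$
4p_k^2\chi(2p_k)\,kM^2\le4k^3\chi(2p_k)/c_k^2\le2^{-k}.
$$

Since $K\ge1/2$ on $I_0$, the integral is finite. ∎

Theorem 3 concerns the order of the weight. We do not claim that B3, or finiteness of $r$ at an end point, is necessary for each individual model.

## A. Appendix

We use the following result of Komlós, Major and Tusnády (1976). Partial sums $S_k$ of i.i.d. variables with mean zero, variance one and a finite moment generating function near zero can be constructed together with a Brownian motion $\beta$ so that $P(\max_{k\le n}|S_k-\beta(k)|>C\log n)\le C/n$. The proof below also borrows their dyadic scheme.

**Lemma 5.** *Let $T_1,\dots,T_n$ be i.i.d. uniform on $[0,1]$, with counting function $N_T$. One can construct standard exponential variables $\xi_i$ and a Brownian motion $\mathbb B$ such that the i.i.d. sequence $(\xi_i)$ is independent of $(T_i)$, $\mathbb B$ is independent of $(T_i)$, and*

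$$
P\Big(\sup_{s\le1}\Big|\sum_{i\le N_T(s)}(\xi_i-1)-\sqrt n\,\mathbb B(s)\Big|>C\log n\Big)\le C/n .
$$

**Proof.** Construct $(\xi_i)$ and $\beta$ as above, independently of $(T_i)$. It suffices to approximate $\beta\circ N_T$. Use dyadic intervals down to a level at which $C_0\log n\le n|I|<2C_0\log n$.

For such an interval $I$ with left half $I_0$, let $N_I$ be its count, $b_I$ the increment of $\beta\circ N_T$ over it, and $p_I=N_{I_0}/N_I$. Then

$$
b_{I_0}=p_Ib_I+\{N_Ip_I(1-p_I)\}^{1/2}g_I .
$$

Given $(T_i)$, the variables $g_I$ and $\beta(n)/\sqrt n$ are independent standard normal; in degenerate cases take a new normal variable for $g_I$. Define the increments $b_I'$ of $\sqrt n\,\mathbb B$ by

$$
b'_{[0,1]}=\beta(n),\qquad b'_{I_0}=b_I'/2+(n|I|)^{1/2}g_I/2,
$$

and fill in the finest intervals with independent Brownian bridges. Then $\mathbb B$ is a Brownian motion independent of $(T_i)$.

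For large $C_0$, all ratios $N_I/(n|I|)$ lie in $[0.9,1.1]$ except with probability $C/n$. Work on this event, and put

$$
u_I=\frac{|N_{I_0}-N_I/2|}{\sqrt{N_I}},\qquad v_I=\frac{|N_I-n|I||}{\sqrt{n|I|}},\qquad w_I=\frac{|b_I|}{\sqrt{N_I}} .
$$

The two recursions show that $b_{I_0}-b'_{I_0}$ differs from $(b_I-b_I')/2$ by at most $u_Iw_I+(u_I+v_I)|g_I|$. At a dyadic point, $|\beta\circ N_T-\sqrt n\,\mathbb B|$ is therefore bounded by the sum of these errors along a chain of nested intervals.

If $I'$ is either half of $I$, then $v_{I'}\le v_I/\sqrt2+2u_I$ and $w_{I'}\le0.8\,w_I+|g_I|$. The sum along a chain is consequently at most

$$
C\Big\{\beta(n)^2/n+\sum(u_I^2+g_I^2)\Big\}.
$$

Without conditioning on the above event, and with $u_I=0$ when $N_I=0$, Hoeffding's inequality gives $E(e^{u_I^2}\mid\text{coarser counts})\le3$. Also $Ee^{g_I^2/4}=\sqrt2$. A chain has $O(\log n)$ members, so the last display exceeds $C\log n$ with probability at most $n^{-2}$. There are at most $n$ chains.

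Within a finest interval, both Brownian motions run for time $O(\log n)$. All their oscillations are thus at most $C\log n$, except with probability $C/n$. ∎

## References

Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis. *Ann. Statist.* **49**, 3559-3582.

Chang, M. N. (1990). Weak convergence of a self-consistent estimator of the survival function with doubly censored data. *Ann. Statist.* **18**, 391-404.

Chang, M. N. and Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *Ann. Statist.* **15**, 1536-1547.

Dobler, D. (2019). Bootstrapping the Kaplan-Meier estimator on the whole line. *Ann. Inst. Statist. Math.* **71**, 213-246.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* **22**, 1763-1786.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

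Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49-58.

Gu, M. G. and Zhang, C. H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* **21**, 611-624.

Karlin, S. (1968). *Total Positivity.* Stanford University Press, Stanford.

Kim, Y. (2009). A Bernstein-von Mises theorem for doubly censored data. *Statist. Sinica* **19**, 581-595.

Kim, Y. and Lee, J. (2004). A Bernstein-von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32**, 1492-1512.

Kim, Y., Lee, J. and Kim, J. (2005). Bayesian bootstrap analysis of doubly censored data using Gibbs sampler. *Statist. Sinica* **15**, 969-980.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, 33-58.

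Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59**, 55-66.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15**, 360-375.

Mykland, P. A. and Ren, J. J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *Ann. Statist.* **24**, 1740-1764.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

Ray, K. and van der Vaart, A. (2021). On the Bernstein-von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15**, 2224-2246.

Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *J. Amer. Statist. Assoc.* **69**, 169-173.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statist. Probab. Lett.* **7**, 311-314.

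Zhou, M. (2004). Nonparametric Bayes estimator of survival functions for doubly/interval censored data. *Statist. Sinica* **14**, 533-546.
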